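\documentclass[conference,letterpaper]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,dsfont}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\numberwithin{equation}{section}

\DeclareMathOperator{\tr}{Tr}
\newcommand{\Id}{\mathds{1}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\dg}{\succeq_{\mathrm{deg}}}
\newcommand{\dd}{\,\mathrm{d}}

\begin{document}
\title{Quantum Doeblin coefficients: The contraction bounds from one chain of operator inequalities}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Hirche showed that the quantum Doeblin coefficient of a finite-dimensional channel, and its transpose and Hermitian variants, are values of semidefinite programs. They bound the contraction of the trace distance and of every $f$-divergence defined by hockey-stick integrals. We give a shorter proof of these bounds. One chain of two operator inequalities yields all of them, including the comparison between $f$-divergences and the trace distance, which was previously a separate theorem. The chain uses only positivity and trace preservation. It needs no data processing inequality, no joint convexity and no reduction to pure states.
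\end{abstract}

\section{Introduction}

Doeblin's condition~\cite{Doeblin} on a classical channel $W$ asks that all output distributions lie above one nonnegative vector,
\begin{align}
W(y|x)\geq r(y)\qquad\forall x,y.
\end{align}
The largest possible mass of $r$ is the Doeblin coefficient. It is also the largest erasure probability at which an erasure channel can still be post-processed into $W$, see e.g.~\cite{MS}. A quantum form of the condition appears in~\cite[Theorem~8.17]{Wolf}.

Hirche~\cite{Hirche} used the erasure description to define a coefficient $\alpha(\cN)$ for quantum channels, together with a transpose variant $\alpha^T(\cN)$ and a Hermitian relaxation $\alpha^H(\cN)$. The main result of that work is spread over its statements III.1 to III.7. It says that in finite dimensions the three coefficients are given by semidefinite programs (SDPs), and that
\begin{align}
\eta_f\leq\eta_{\tr}\leq 1-\max\{\alpha^H,\alpha^T\}\leq 1-\alpha. \label{Eq:intro}
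\end{align}
Here $\eta_{\tr}$ is the contraction coefficient of the trace distance, and $\eta_f$ is that of any $f$-divergence in the sense of~\cite{HT}.

The proofs we know of assemble Equation~\eqref{Eq:intro} from separate arguments. The first inequality is imported from~\cite[Section~4]{HT}. It rests on a pure-state formula for the contraction of hockey-stick divergences~\cite[Theorem~II.2 and Lemma~II.4]{HRS}, whose proof expands two operators in their eigenbases and applies the triangle inequality twice. For the second inequality, \cite{Hirche} invokes Ruskai's pure-state formula~\cite{Ruskai}, splits off a residual channel and applies data processing to it, once for each coefficient. One can also apply data processing to the residual map directly, as in~\cite[Theorem~3.4]{AS}. Finally, joint convexity and data processing give a quick proof of the outer bound $\eta_f\leq1-\alpha$~\cite[Proposition~2]{HGNW}. That argument needs a positive minorant, so it does not reach $\alpha^H$.

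We replace all of these steps by a single line, Equation~\eqref{Eq:chain} below. For $\gamma\geq1$, the negative part of $\rho-\gamma\sigma$ is at least as heavy as the positive part. We discard its surplus in the operator order, and only afterwards insert the Doeblin minorant. In this order, the sign of the minorant never matters.

Some of the ingredients are old. The normalized decomposition into positive and negative parts is the starting point of~\cite{Ruskai,HRS}, and~\cite{HRS} also splits off a surplus, by the triangle inequality. At $\gamma=1$ there is no surplus and our argument becomes the usual Doeblin argument. The saving is that the same line now proves the whole of Equation~\eqref{Eq:intro}. The SDP expressions play no role in that proof. We verify them by a condensed form of Hirche's argument.

Section~\ref{Sec:Background} fixes the definitions. Section~\ref{Sec:Doeblin} contains the proof and an example, Section~\ref{Sec:Applications} recovers two related bounds from~\cite{Hirche}, and Section~\ref{Sec:Conclusions} concludes.

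\section{Background and definitions}\label{Sec:Background}

All Hilbert spaces are finite-dimensional, and a channel is a completely positive (CP) trace-preserving map. We write $A_+$ for the positive part of a Hermitian operator $A$. The only fact about it that we need is
\begin{align}
A\leq B\quad\Longrightarrow\quad\tr A_+\leq\tr B_+. \label{Eq:mono}
\end{align}
Indeed, if $P$ projects onto the support of $A_+$, then $\tr A_+=\tr PA\leq\tr PB_+\leq\tr B_+$, because $A\leq B\leq B_+$.

For states $\rho,\sigma$ and $\gamma\geq1$, the hockey-stick divergence is $E_\gamma(\rho\|\sigma)=\tr(\rho-\gamma\sigma)_+$. The case $\gamma=1$ is the trace distance $\frac12\|\rho-\sigma\|_1$, which is at most one. For convex $f:(0,\infty)\to\mathbb{R}$ with $f(1)=0$, the $f$-divergence of~\cite{HT} is
\begin{align}
D_f(\rho\|\sigma):=\int_1^\infty\Big[&f''(\gamma)E_\gamma(\rho\|\sigma)\nonumber\\
&+\gamma^{-3}f''(\gamma^{-1})E_\gamma(\sigma\|\rho)\Big]\dd\gamma. \label{Eq:Df}
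\end{align}
For nonsmooth $f$ the two weights are read as measures. We use only that they are nonnegative. The choice $f(x)=x\log x$ gives the relative entropy $D(\rho\|\sigma)=\tr\rho(\log\rho-\log\sigma)$. This is Frenkel's formula~\cite{Frenkel,HT}. It serves only to identify this special case, and a known short proof is recalled in Appendix~\ref{App:Frenkel}.

The contraction coefficients are
\begin{align}
\eta_f(\cN)&:=\sup_{\rho,\sigma}\frac{D_f(\cN(\rho)\|\cN(\sigma))}{D_f(\rho\|\sigma)},\\
\eta_{\tr}(\cN)&:=\sup_{\rho,\sigma}\frac{E_1(\cN(\rho)\|\cN(\sigma))}{E_1(\rho\|\sigma)}.
\end{align}
The suprema run over pairs of states with finite nonzero denominator, and are zero if there is no such pair.

Let $\cH$ be the input space of $\cN$ and $d$ its dimension. The erasure channel maps into $\cH\oplus\mathbb{C}|e\rangle$ by
\begin{align}
\cE_\epsilon(Y)=(1-\epsilon)Y+\epsilon\tr(Y)\,e,\qquad e=|e\rangle\langle e|.
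\end{align}
We write $\cM\dg\cM'$ if $\cM'=\cD\circ\cM$ for some channel $\cD$. Let $T$ be the transpose map and $\cR_X(Y)=\tr(Y)X$. The coefficients of~\cite{Hirche} are the following suprema over $\epsilon\in[0,1]$,
\begin{align}
\alpha(\cN)&:=\sup\{\epsilon:\cE_\epsilon\dg\cN\},\\
\alpha^T(\cN)&:=\sup\{\epsilon:\cE_\epsilon\dg T\circ\cN\},\\
\alpha^H(\cN)&:=\sup\{\epsilon:\exists S\text{ s.t. }\cN-\epsilon\cR_S\text{ is CP}\}.
\end{align}
Here $S$ is Hermitian with trace one, but not necessarily positive. We set $\alpha^T(\cN)=-\infty$ if no $\epsilon$ is feasible.

Lastly, $J(\cM)=(\cM\otimes\mathrm{id})(\Psi)$ is the Choi operator, with $\Psi$ the maximally entangled state. Choi's theorem~\cite{Choi} states that a linear map $\cM$ is CP if and only if $J(\cM)\geq0$. Note that $J(\cR_X)=X\otimes\frac{\Id}{d}$.

\section{Quantum Doeblin coefficients}\label{Sec:Doeblin}

Call a Hermitian operator $X$ a \emph{minorant} of $\cN$ if $X\leq\cN(\omega)$ for every state $\omega$. For a positive map, $X=0$ always qualifies. All the bounds come from the next lemma.

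\begin{lemma}\label{Lem:main}
Let $\cN$ be positive and trace-preserving, with minorant $X$. For all states $\rho,\sigma$ and all $\gamma\geq1$,
\begin{align}
E_\gamma(\cN(\rho)\|\cN(\sigma))&\leq\eta_{\tr}(\cN)\,E_\gamma(\rho\|\sigma), \label{Eq:first}\\
\eta_{\tr}(\cN)&\leq1-\tr X. \label{Eq:second}
\end{align}
\end{lemma}
\begin{proof}
Write $\rho-\gamma\sigma=p\tau-q\omega$, where $p\tau$ and $q\omega$ are the positive and negative parts and $\tau,\omega$ are states (arbitrary if the part vanishes). Then $p=E_\gamma(\rho\|\sigma)$, and taking traces gives $q-p=\gamma-1\geq0$. Hence
\begin{equation}
\boxed{\begin{aligned}
\cN(\rho)-\gamma\cN(\sigma)&\leq p\,[\cN(\tau)-\cN(\omega)]\\
&\leq p\,[\cN(\tau)-X],
\end{aligned}} \label{Eq:chain}
\end{equation}
where the first inequality is $(q-p)\cN(\omega)\geq0$ and the second is $\cN(\omega)\geq X$. The last operator is positive, because $\cN(\tau)\geq X$. So Equation~\eqref{Eq:mono} gives
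\begin{align}
E_\gamma(\cN(\rho)\|\cN(\sigma))&\leq p\,E_1(\cN(\tau)\|\cN(\omega))\nonumber\\
&\leq p\,(1-\tr X).
\end{align}
The middle term is at most $p\,\eta_{\tr}(\cN)$, since $E_1(\tau\|\omega)\leq1$. This is Equation~\eqref{Eq:first}. The outer inequality at $\gamma=1$ is Equation~\eqref{Eq:second}.
\end{proof}

What remains is to read off a minorant from each definition.

\begin{theorem}\label{Thm:main}
For every finite-dimensional channel $\cN$ and every convex $f$ with $f(1)=0$,
\begin{align}
\eta_f(\cN)\leq\eta_{\tr}(\cN)&\leq1-\max\{\alpha^H(\cN),\alpha^T(\cN)\}\nonumber\\
&\leq1-\alpha(\cN).
\end{align}
\end{theorem}
\begin{proof}
Integrating Equation~\eqref{Eq:first}, for both orders of $\rho$ and $\sigma$, against the weights in Equation~\eqref{Eq:Df} gives
\begin{align}
D_f(\cN(\rho)\|\cN(\sigma))\leq\eta_{\tr}(\cN)\,D_f(\rho\|\sigma) \label{Eq:sdpi}
\end{align}
whenever $D_f(\rho\|\sigma)<\infty$. This is the first inequality.

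If $\cN-\epsilon\cR_S$ is CP, then $\epsilon S$ is a minorant of trace $\epsilon$. Next, if $\cM=\cD\circ\cE_\epsilon$, then on operators on $\cH$,
\begin{align}
\cM-\epsilon\cR_{\cD(e)}=(1-\epsilon)\cD, \label{Eq:split}
\end{align}
which is CP. For $\cM=\cN$ this shows $\alpha(\cN)\leq\alpha^H(\cN)$. For $\cM=T\circ\cN$ it shows $\cN(\omega)^T\geq\epsilon\cD(e)$ for all states $\omega$, so $\epsilon\cD(e)^T$ is a minorant of trace $\epsilon$. Equation~\eqref{Eq:second} now completes the proof.
\end{proof}

\subsection{Semidefinite programs}

The other half of the result in~\cite{Hirche} is that the bounds can be computed efficiently. The argument below condenses Proposition~III.3 and Corollaries~III.4 and~III.7 of that work.

\begin{proposition}\label{Prop:SDP}
For every finite-dimensional channel $\cN$,
\begin{align*}
\alpha(\cN)&=\max\{\tr X:X\geq0,\ X\otimes\tfrac{\Id}{d}\leq J(\cN)\},\\
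\alpha^T(\cN)&=\max\{\tr X:X\geq0,\ X\otimes\tfrac{\Id}{d}\leq J(T\circ\cN)\},\\
\alpha^H(\cN)&=\max\{\tr X:X=X^\dagger,\ X\otimes\tfrac{\Id}{d}\leq J(\cN)\}.
\end{align*}
The second program is infeasible, with value $-\infty$, exactly when $T\circ\cN$ is not CP.
\end{proposition}
\begin{proof}
Let $\cM$ be $\cN$ or $T\circ\cN$. By Choi's theorem, $X\otimes\frac{\Id}{d}\leq J(\cM)$ says that $\cM-\cR_X$ is CP. It implies $\tr X\leq\tr J(\cM)=1$. The third formula is then the definition of $\alpha^H$ with $X=\epsilon S$. Operators with $\tr X\leq0$ can be ignored there, since $X=0$ is feasible.

For the first two formulas, Equation~\eqref{Eq:split} turns a degrading map into a feasible $X=\epsilon\cD(e)$. Conversely, let $X\geq0$ be feasible and $\epsilon=\tr X$. Then
\begin{align}
X=\epsilon\sigma,\qquad\cM-\cR_X=(1-\epsilon)\cC
\end{align}
for a state $\sigma$ and a channel $\cC$. For $\epsilon=0$ any $\sigma$ will do. For $\epsilon=1$ any $\cC$ will do, because $J(\cM-\cR_X)$ is positive with trace zero. With $\Pi$ the projector onto $\cH$, the channel
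\begin{align}
\cD(Y)=\cC(\Pi Y\Pi)+\langle e|Y|e\rangle\,\sigma
\end{align}
satisfies $\cD\circ\cE_\epsilon=\cM$.

A feasible $X\geq0$ exists exactly when $J(\cM)\geq0$. The maxima are attained because any feasible $X$ obeys $X\leq\cM(\Id/d)\leq\Id$, so those with $\tr X\geq0$ form a compact set.
\end{proof}

\subsection{Example}

The amplitude damping channel shows why minorants of either sign are needed, as observed numerically in~\cite{Hirche} (see also~\cite[Section~7.6]{GHNW}). For $0<s<1$, let $\cA$ have the Kraus operators $|0\rangle\langle0|+s|1\rangle\langle1|$ and $\sqrt{1-s^2}\,|0\rangle\langle1|$.

The vector $s|00\rangle-|11\rangle$ lies in the kernel of $J(\cA)$. If $X\geq0$ is feasible, then $X\otimes\Id$ annihilates this vector too, which forces $X=0$. Hence $\alpha(\cA)=0$, and the bound obtained from joint convexity is trivial. On the other hand, $X=(1-s)\operatorname{diag}(1,-s)$ gives
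\begin{align}
2J(\cA)-X\otimes\Id=s\begin{pmatrix}1&0&0&1\\0&1-s&0&0\\0&0&1-s&0\\1&0&0&1\end{pmatrix}\geq0.
\end{align}
Therefore $\eta_f(\cA)\leq1-(1-s)^2<1$ for every $f$.

\section{Applications and extensions}\label{Sec:Applications}

\subsection{The less noisy order}

In~\cite[Corollary~III.1]{Hirche}, the Doeblin coefficient is also compared with $\beta(\cN)$. This is the supremum of all $\epsilon$ for which $\cE_\epsilon$ is less noisy than $\cN$, meaning that every input ensemble has at least as much Holevo information after $\cE_\epsilon$ as after $\cN$.

\begin{corollary}
For every finite-dimensional channel $\cN$, we have $\beta(\cN)\geq1-\eta_{\tr}(\cN)\geq\alpha(\cN)$.
\end{corollary}
\begin{proof}
The Holevo information of an ensemble with average state $\bar\rho$ is $\sum_u p(u)D(\rho_u\|\bar\rho)$. The outputs of $\cE_\epsilon$ are block diagonal, so this channel multiplies each term by exactly $1-\epsilon$. By Equation~\eqref{Eq:sdpi}, $\cN$ multiplies each term by at most $\eta_{\tr}(\cN)$. Hence $\epsilon=1-\eta_{\tr}(\cN)$ is feasible. The second inequality is part of Theorem~\ref{Thm:main}.
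\end{proof}

\subsection{Reverse Doeblin coefficients}

Each reverse coefficient in~\cite[Section~IV]{Hirche} is an infimum over parameters $p$ for which some channel $\cD$ turns $\cD\circ\cN$ into a depolarizing, transpose-depolarizing or generalized depolarizing map. All three act on traceless operators as $1-p$ times the identity or the transpose. Lemma~\ref{Lem:main}, applied to $\cD$ with $X=0$ and $\gamma=1$, therefore gives
\begin{align}
E_1(\cN(\rho)\|\cN(\sigma))\geq|1-p|\,E_1(\rho\|\sigma).
\end{align}
Taking the infimum over $p$ shows that the trace distance expansion coefficient is at least one minus each reverse coefficient. This is Hirche's argument, and we have nothing to shorten in it.

\section{Conclusions}\label{Sec:Conclusions}

The contraction bounds of~\cite{Hirche} follow from the two operator inequalities in Equation~\eqref{Eq:chain} and the monotonicity of $\tr(\cdot)_+$. The first inequality compares every hockey-stick divergence with the trace distance. The second compares the trace distance with any minorant. The three Doeblin coefficients differ only in how they certify that minorant. Optimizing over all minorants gives the induced coefficient of~\cite{Wolf,GHNW}, which Lemma~\ref{Lem:main} thus covers as well.

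The proof also shows where the bound on $\eta_{\tr}$ can lose: a single $X$ has to serve all pairs $\tau,\omega$ at once. This loss can be complete. There is a channel with $\eta_{\tr}<1$ for which even the induced coefficient gives only the trivial bound~\cite[Theorem~28]{DFKR}.

\appendices
\section{The relative entropy as an $f$-divergence}\label{App:Frenkel}

For completeness, we verify that $D=D_{x\log x}$, with natural logarithms. This proof is not new. The shift by $t\Id$ is Frenkel's~\cite{Frenkel}, and the eigenvalue count is due to Yoeli and Gour~\cite{YG}; see also~\cite{FWCA}.

For $t>0$, put $\rho_t=\rho+t\Id$ and $\sigma_t=\sigma+t\Id$. Let $\lambda_i(t)>0$ be the eigenvalues of $K_t=\sigma_t^{-1/2}\rho_t\sigma_t^{-1/2}$, and set $g(t)=\tr\rho_t(\log\rho_t-\log\sigma_t)$. Diagonalizing $\sigma$ shows that $g(t)\to D(\rho\|\sigma)$ as $t\to0$, also when this value is infinite. As $t\to\infty$, we have $\log\rho_t-\log\sigma_t=(\rho-\sigma)/t+O(t^{-2})$, so $g(t)\to0$. Moreover,
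\begin{align}
-g'(t)=\tr(K_t-\Id)-\log\det K_t=\sum_i\phi(\lambda_i(t)),
\end{align}
where, for $x>0$,
\begin{align}
\phi(x)&=x-1-\log x\nonumber\\
&=\int_1^\infty(\gamma-1)\left[\frac{1_{\{x>\gamma\}}}{\gamma}+\frac{1_{\{x<1/\gamma\}}}{\gamma^2}\right]\dd\gamma.
\end{align}

For $\gamma>1$, the operator $K_t-\gamma\Id$ is congruent to $\rho-\gamma\sigma-(\gamma-1)t\Id$. By Sylvester's law of inertia, the two have equally many positive eigenvalues. An eigenvalue $z>0$ of $\rho-\gamma\sigma$ is counted precisely for $t<z/(\gamma-1)$, so
\begin{align}
(\gamma-1)\int_0^\infty\#\{i:\lambda_i(t)>\gamma\}\dd t=E_\gamma(\rho\|\sigma).
\end{align}
In the same way, $\Id-\gamma K_t$ is congruent to $\sigma-\gamma\rho-(\gamma-1)t\Id$, and counting $\lambda_i(t)<1/\gamma$ gives $E_\gamma(\sigma\|\rho)$. By Tonelli's theorem,
\begin{align}
D(\rho\|\sigma)&=\int_0^\infty\sum_i\phi(\lambda_i(t))\dd t\nonumber\\
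&=\int_1^\infty\left[\frac{E_\gamma(\rho\|\sigma)}{\gamma}+\frac{E_\gamma(\sigma\|\rho)}{\gamma^2}\right]\dd\gamma,
\end{align}
which is Equation~\eqref{Eq:Df} with $f''(x)=1/x$.

\begin{thebibliography}{99}

\bibitem{Doeblin}
W.~Doeblin, ``Sur les propri\'et\'es asymptotiques de mouvements r\'egis par certains types de cha\^ines simples,'' \emph{Bull. Math. Soc. Roum. Sci.}, vol.~39, 1937.

\bibitem{MS}
A.~Makur and J.~Singh, ``Doeblin coefficients and related measures,'' arXiv:2309.08475, 2023.

\bibitem{Wolf}
M.~M. Wolf, \emph{Quantum Channels \& Operations: Guided Tour}, lecture notes, 2012.

\bibitem{Hirche}
C.~Hirche, ``Quantum Doeblin coefficients: A simple upper bound on contraction coefficients,'' arXiv:2405.00105, 2024.

\bibitem{HT}
C.~Hirche and M.~Tomamichel, ``Quantum R\'enyi and $f$-divergences from integral representations,'' \emph{Commun. Math. Phys.}, vol.~405, 2024, arXiv:2306.12343.

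\bibitem{HRS}
C.~Hirche, C.~Rouz\'e, and D.~Stilck Fran\c{c}a, ``Quantum differential privacy: An information theory perspective,'' \emph{IEEE Trans. Inf. Theory}, vol.~69, 2023, arXiv:2202.10717.

\bibitem{Ruskai}
M.~B. Ruskai, ``Beyond strong subadditivity? Improved bounds on the contraction of generalized relative entropy,'' \emph{Rev. Math. Phys.}, vol.~6, pp.~1147--1161, 1994.

\bibitem{AS}
L.~Accardi and A.~Souissi, ``Positivity improving quantum Markov operators,'' arXiv:2611.10042, 2026.

\bibitem{HGNW}
C.~Hirche, I.~George, T.~Nuradha, and M.~M. Wilde, ``Conditional contraction coefficients and their applications to quantum networks,'' arXiv:2608.27171, 2026.

\bibitem{Frenkel}
P.~E. Frenkel, ``Integral formula for quantum relative entropy implies data processing inequality,'' \emph{Quantum}, vol.~7, p.~1102, 2023.

\bibitem{Choi}
M.-D. Choi, ``Completely positive linear maps on complex matrices,'' \emph{Linear Algebra Appl.}, vol.~10, pp.~285--290, 1975.

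\bibitem{GHNW}
I.~George, C.~Hirche, T.~Nuradha, and M.~M. Wilde, ``Quantum Doeblin coefficients: Interpretations and applications,'' \emph{Quantum}, vol.~10, p.~2115, 2026, arXiv:2503.22823.

\bibitem{DFKR}
I.~Delsol, O.~Fawzi, J.~Kochanowski, and A.~Ramachandran, ``Computational aspects of the trace norm contraction coefficient,'' arXiv:2507.16737, 2025.

\bibitem{YG}
G.~Yoeli and G.~Gour, ``A half-page proof of Frenkel's integral formula,'' arXiv:2612.06196, 2026.

\bibitem{FWCA}
``Frenkel's formula without complex analysis,'' arXiv:2612.11682, 2026.

\end{thebibliography}
\end{document}
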